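# On the Inconsistency of Star Decomposition and the Choice of Selection Criterion in Neighbor-Joining

Claude

*Autonomous unpublished manuscript*

## Abstract

Star decomposition is the maximum likelihood counterpart of Neighbor-Joining (NJ). Bryant (2005) left open whether it is statistically consistent. We show that it is not, for any time-reversible substitution model and any number $n\ge 6$ of taxa. Failure is typical. On uniform and Yule–Harding trees with independent exponential branch lengths of any fixed mean, and on clock-like Yule trees, the method misses a positive fraction of the splits with probability tending to one, even with the true rate matrix and unlimited data. On every binary topology with $n\ge7$ there are arbitrarily short branch lengths for which it finds at most three non-trivial splits. We then give a likelihood-based selection criterion that is consistent on binary trees, and that needs only polynomially long sequences when branch lengths lie between fixed positive bounds. Finally, we drop the symmetry axiom from Bryant's uniqueness theorem: for $n\ge31$, and outside a set of at most 27 taxa, every consistent linear criterion is a taxon-weighted form of NJ.

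## 1 Introduction

The Neighbor-Joining (NJ) method of Saitou and Nei (1987) starts from a star tree and repeatedly pulls a pair of clusters away from the center. The pair is chosen by a selection criterion that treats all distances as equally reliable. Since they are not, there have been many attempts to build a model of sequence noise into the method. BioNJ (Gascuel, 1997) does this in the reduction step, and TripleML (Ranwez and Gascuel, 2002) in the estimation of distances. Weighbor (Bruno et al., 2000) replaces the criterion by a non-linear function of the distances.

Bryant (2005), extending Charleston et al. (1993), explained why the selection step is hard to improve. A criterion that is linear in the distances, symmetric in the taxa and consistent must rank pairs exactly as NJ does. He pointed to two ways forward: weights that reflect the noise, and the likelihood of the characters themselves.

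The direct way to use likelihood is to join the pair that raises the maximized likelihood most. This is *star decomposition*. It goes back to Saitou (1988) and is implemented in MOLPHY (Adachi and Hasegawa, 1996) and PAML (Yang, 1997). Like any greedy search it can miss the optimum on a finite data set. But NJ is greedy too, and is consistent, as is maximum likelihood itself (Chang, 1996). Bryant noted that the consistency of star decomposition was unverified, and predicted that a suitable method might come from a character-based version of the NJ criterion. We know of no later resolution of the consistency question.

We prove four results.

- **Star decomposition fails on almost all large trees** under standard random models (Theorem 1). For example, on a Yule–Harding topology with independent exponential branch lengths it misses at least $(1/24-o(1))n$ splits, however small the fixed mean length. It also fails on Yule trees with a strict molecular clock.
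- **The failure can be almost total, on any binary topology** with $n\ge7$ (Theorem 2). For suitable branch lengths the method arranges all but three or four taxa into a caterpillar, in any order we prescribe. Re-estimating the substitution model at each step does not help.
- **A character-based version of the NJ criterion is consistent** on binary trees (Theorem 3). Given the rate matrix it has no tuning parameters, and polynomially many sites suffice when branch lengths lie between fixed positive bounds.
- **Linear criteria admit essentially one weight per taxon** (Theorem 4). For $n\ge 31$, outside at most 27 taxa and up to a term common to all pairs, a consistent linear criterion scores a pair of neighbors by a weighted sum of the distances from their parent to the taxa. All positive weights are possible.

The difficulty in the first two results is that star decomposition compares global maxima of likelihoods on incorrect trees, and these have no general formula. We avoid computing them. The state at the center of the star carries a bounded amount of information, so it says almost nothing about most parts of a large tree. In those parts the method is drawn to pairs with high mutual information, whether or not they are neighbors. The link between likelihood and mutual information goes back to Chow and Liu (1968), and was used for greedy latent tree construction by Harmeling and Williams (2011).

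Section 2 defines star decomposition and bounds the likelihood gained by a join. Section 3 contains the two inconsistency theorems. Section 4 presents the consistent criterion, and Section 5 treats linear criteria. We close with the limitations of these results.

## 2 Definitions and notation

### 2.1 Trees, characters and information

Let $X$ be a set of $n$ taxa. The true tree $T$ is an unrooted binary tree with leaf set $X$ and positive edge lengths. We write $d$ for path length, and $t_y$ for the length of the pendant edge at a taxon $y$. Two taxa are *neighbors* if they are adjacent to the same vertex, their *parent*.

Deleting an edge gives a *split* $A|B$ of $X$, which is *non-trivial* if the edge is internal. Either side is called a *clade*. The component containing $A$, rooted at the end of the deleted edge, is denoted $T_A$. The *subclades* of $A$ are the sets of leaves below the vertices of $T_A$. Two subclades are *siblings* if their roots have the same parent.

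Fix an irreducible, time-reversible rate matrix $M$ on a set $\Omega$ of $\kappa\ge2$ states. Let $\pi$ be its stationary distribution and $\pi_0$ the smallest entry of $\pi$. An edge of length $t$ has transition matrix $P_t=e^{tM}$. This defines a stationary random character $\xi$, with a state $\xi_v$ at every point $v$ of $T$. Let $p$ be the distribution of $\xi_X$. The data are $k$ independent samples from $p$.

We also fix an eigenvector $h$ of $M$ with eigenvalue $-\gamma<0$, normalized to have mean 0 and variance 1 under $\pi$. Then
$$E[h(\xi_u)\mid \xi_v]=e^{-\gamma d(u,v)}h(\xi_v),\qquad E[h(\xi_u)h(\xi_v)]=e^{-\gamma d(u,v)}. \tag{1}$$

Entropy, mutual information and relative entropy are denoted $H$, $I$ and $\mathrm{KL}$, with natural logarithms. We use their standard properties freely (Cover and Thomas, 2006). Inside $H$ and $I$, a set $S$ of taxa stands for $\xi_S$.

Let $\varphi(t)$ be the mutual information between the states at two points a distance $t$ apart. By the data processing inequality $\varphi$ is non-increasing. It is positive because $P_t$ is invertible, it is analytic on $(0,\infty)$, and it tends to zero. Hence it is *strictly* decreasing.

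### 2.2 The star decomposition method

For a distribution $r$ on $\Omega^X$ and a topology $F$, not necessarily binary, let
$$\ell_r(F)=\sup_q\sum_{\chi\in\Omega^X} r(\chi)\log q(\chi). \tag{2}$$
The supremum is over the distributions $q$ generated by $M$ on $F$ with positive edge lengths. Allowing lengths in $[0,\infty]$ does not change it, and it is then attained.

Star decomposition maintains a partition of $X$ into *clusters*, each carrying a rooted binary tree. The current topology is obtained by attaching all the roots to a vertex called the *center*. Initially every cluster is a single taxon. *Joining* clusters $S,S'$ replaces them by $S\cup S'$, with a new root above their two roots. The *gain* $G(S,S')$ is the resulting increase in $\ell_r$, where $r$ is the observed distribution of site patterns. While there are at least four clusters, the method joins a pair of maximum gain.

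A *limiting tree* is any output of the method for $r=p$, with ties broken arbitrarily.

**Lemma 1** *Every distribution $r_0$ has a neighborhood such that each run of the method on an input from that neighborhood is also a run on $r_0$. In particular, almost surely the output is a limiting tree for all sufficiently large $k$.*

*Proof.* As a supremum of continuous functions, $\ell_r(F)$ is lower semicontinuous in $r$. If $r\ge(1-\varepsilon)r_0$ entrywise then $\ell_r(F)\le(1-\varepsilon)\ell_{r_0}(F)$, since $\log q\le0$. So it is also upper semicontinuous. There are finitely many topologies, so a join that is not optimal for $r_0$ is not optimal nearby. The last statement follows from the law of large numbers. □

Until the end of Section 3 the input is $p$, and we drop the subscript on $\ell$.

### 2.3 Bounds on the gain

A distribution $q$ on the current topology is the marginal of a joint distribution
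$$q(c,\chi)=q(c)\prod_S q_S(\chi_S\mid c),$$
where $c$ is the state at the center and $S$ runs over the clusters. Suppose $q$ has finite log-likelihood. Draw $\xi_X$ from the true distribution $p$, and then draw $C$ from the posterior $q(c\mid\xi_X)$. Since $q(\chi)=q(c,\chi)/q(c\mid\chi)$,
$$E\log q(\xi_X)=E\log q(C)+\sum_S E\log q_S(\xi_S\mid C)+H(C\mid X). \tag{3}$$
For any other joint distribution $q'$, with the same variable $C$, Jensen's inequality gives
$$E\log q'(\xi_X)\ge E\log q'(C,\xi_X)+H(C\mid X). \tag{4}$$
This is the variational bound behind the EM algorithm (Neal and Hinton, 1998).

**Lemma 2** *At any step of the method the following hold.*

*(i) If the taxon $y$ is a cluster by itself, then $G(S,\{y\})\le\varphi(t_y)$ for every other cluster $S$.*

*(ii) There is a random variable $C$ with at most $\kappa$ values such that*
$$G(U,U')\ge I(U;U')-I(U;C)-I(U';C)$$
*for all clusters $U,U'$ whose trees, when connected at their roots, form the restriction of $T$ to $U\cup U'$.*

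*Proof.* (i) Let $F$ and $F'$ be the topologies before and after the join. Let $q$ be a distribution on $F'$, and put $Y=X-\{y\}$. Deleting $y$ from $F$ or from $F'$ gives the same topology. So the product of $\pi$ and the marginal of $q$ on $Y$ is realized on $F$, with an infinite edge at $y$. Hence $\ell(F)\ge E\log q(\xi_Y)-H(y)$. On the other hand,
$$E\log q(\xi_X)\le E\log q(\xi_Y)-H(y\mid Y).$$
The gain is therefore at most $I(y;Y)$, which is at most $\varphi(t_y)$ by data processing.

(ii) Let $q$ be optimal on the current topology, and define $C$ as above. On the joined topology, give the new edge infinite length, use the true lengths within $U\cup U'$, and keep all other lengths. This replaces the factor $q_Uq_{U'}$ by the true distribution of $\xi_{U\cup U'}$. Subtracting (3) from (4),
$$G(U,U')\ge-H(U\cup U')-E\log q_U(\xi_U\mid C)-E\log q_{U'}(\xi_{U'}\mid C).$$
The right side is at least $-H(U\cup U')+H(U\mid C)+H(U'\mid C)$, which is the stated bound. □

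We know nothing about $C$ except its number of values. The next lemma shows that this is enough.

**Lemma 3** *Let $A_1,\dots,A_K$ be disjoint clades whose roots are pairwise at distance at least $D$. If $C$ takes at most $\kappa$ values, then for some $i$,*
$$I(A_i;C)\le\varphi(D/2)+\frac{\log\kappa}{K}.$$

*Proof.* Number the roots $v_1,\dots,v_K$ in order of distance from $v_1$. For $i>1$, let $m$ be the point at distance $D/2$ from $v_i$ on the path to $v_1$. We check that $m$ lies on the path from $v_i$ to each $v_j$ with $j<i$. If not, then $v_j$ and $v_i$ lie in the same branch at $m$, and $d(m,v_j)\le d(m,v_i)$ by the ordering. This gives $d(v_i,v_j)<D$, a contradiction.

By data processing, $I(A_i;A_1\cup\dots\cup A_{i-1})\le\varphi(D/2)$. With $A=\bigcup_i A_i$ we obtain
$$\sum_i I(A_i;C)\le\sum_iH(A_i)-H(A\mid C)=\Big(\sum_iH(A_i)-H(A)\Big)+I(A;C)\le K\varphi(D/2)+\log\kappa. \qquad\square$$

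## 3 Inconsistency of star decomposition

### 3.1 Random trees

In a Yule process each lineage divides independently at a fixed rate. Stopping the process at a given time, and suppressing the root, gives a tree that satisfies a molecular clock. Given $n$, its topology has the Yule–Harding distribution.

**Theorem 1** *Fix any irreducible time-reversible rate matrix $M$.*

*(a) Let the topology of $T$ be uniform on the binary trees with $n$ taxa. Let the edge lengths be independent draws from a fixed distribution on $(0,\infty)$, and put*
$$\theta=\Pr(W_1>W_2+W_3+W_4),$$
*where the $W_i$ are independent with that distribution. For every $\varepsilon>0$, with probability tending to one as $n\to\infty$, every limiting tree misses at least $(\theta/4-\varepsilon)n$ splits of $T$. For Yule–Harding topologies the same holds with $\theta/3$ in place of $\theta/4$.*

*(b) Let $T$ be the clock-like tree produced by a Yule process of fixed rate $\lambda$ in time $t$. There is a constant $c=c(M,\lambda)>0$ such that, with probability tending to one as $t\to\infty$, every limiting tree misses at least $cn$ splits of $T$.*

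The number $\theta$ does not depend on the scale of the edge lengths. For exponential lengths it equals $1/8$.

The proof rests on a local obstruction. Consider a clade whose rooted tree has the form $((S,y),S')$, where $y$ is a taxon and $S,S'$ are subclades. Its *critical pairs* are $(S,S')$ and all pairs of siblings within $S$ or within $S'$. We call the clade an *$(\alpha,\beta)$-trap* if
$$\varphi(t_y)\le\beta\quad\text{and}\quad I(U;U')\ge\alpha\ \text{ for every critical pair }(U,U').$$
A tree *recovers* a clade $A$ if it contains the splits of all subclades of $A$, including $A$ itself.

**Claim 1** *Suppose that*
$$\alpha-\beta>2\varphi(D/2)+\frac{2\log\kappa}{K}. \tag{5}$$
*Then no limiting tree recovers $K+1$ disjoint $(\alpha,\beta)$-traps whose roots are pairwise at distance at least $D$.*

Suppose one does. The traps correspond to vertex-disjoint subtrees of the output, and at most one of these contains the center. Choose $K$ traps $A_i=S_i\cup\{y_i\}\cup S_i'$ whose subtrees do not. Each of them was assembled by joining sibling subclades. In particular, each $y_i$ was at some step joined to $S_i$.

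Consider the first such step. By Lemma 2(i) its gain is at most $\beta$. Just before this step, every $A_i-\{y_i\}$ is partitioned into clusters that are subclades of $S_i$ or $S_i'$, carrying their true trees. Two of these clusters form a critical pair: either both $S_i$ and $S_i'$ are complete, or an incomplete one contains two sibling clusters.

Take $C$ from Lemma 2(ii) and choose $i$ by Lemma 3. The critical pair available in $A_i$ has gain at least $\alpha-2I(A_i;C)$, which exceeds $\beta$ by (5). So the step did not maximize the gain. ∘

Whenever $\alpha>\beta$, condition (5) holds for large $K$ and $D$, chosen independently of the tree.

*Proof of Theorem 1(a).* A *pitchfork* is a clade with three taxa. For $n\ge7$, distinct pitchforks are disjoint and determine distinct splits. Their number has mean $n/8+o(n)$ for uniform topologies and $n/6+o(n)$ for Yule–Harding topologies, with variance $O(n)$ in both cases (Rosenberg, 2006; Chang and Fuchs, 2010).

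With probability $2\theta$, independently for different pitchforks, the two neighbors in a pitchfork can be labeled so that it has the form $((x,y),z)$ with $d(x,z)<t_y$. This event is a countable union of events
$$d(x,z)\le a<b\le t_y,\qquad a,b\ \text{rational}.$$
Choose finitely many pairs $(a_j,b_j)$ that together account for probability at least $2\theta-\varepsilon$. A pitchfork of type $j$ is a $(\varphi(a_j),\varphi(b_j))$-trap, and $\varphi(a_j)>\varphi(b_j)$. Fix $K$ and $D$ satisfying (5) for all these types.

Take any limiting tree. Among the recovered pitchforks of type $j$, a maximal family with roots pairwise at least $D$ apart has at most $K$ members, by Claim 1. Hence the roots of all recovered pitchforks of our types lie in a bounded number of balls of radius $D$.

It remains to see that these balls are small. For fixed $m$, only $O(n)$ pairs of vertices are fewer than $m$ edges apart. Any other pair is within distance $2D$ with probability at most $\Pr(W_1+\dots+W_m\le2D)$, and this tends to zero as $m\to\infty$. So the expected number of pairs within distance $2D$ is $o(n^2)$. By Markov's inequality, the largest ball of radius $D$ contains $o(n)$ vertices, in probability.

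Thus only $o(n)$ pitchforks of our types are recovered. Each of the others contributes a missing split, and the law of large numbers gives the stated counts. □

Under a clock the inequality $d(x,z)<t_y$ is impossible, so part (b) needs a larger trap. We use the fact that many lineages can retain information that a single lineage loses. The calculation is the second moment argument of Kesten and Stigum (1966); see also Evans et al. (2000).

**Claim 2** *There is a clock-like $(\alpha,\beta)$-trap with $\alpha>\beta$.*

Choose $s>0$ so that $\tau=e^{-\gamma s}$ satisfies $2\tau^2>1$. Take a complete rooted binary tree of depth $j$ with all edges of length $s$, and let $S,S'$ be its two halves. Attach $y$ to the midpoint of the edge above $S$, with $t_y=(j-\frac12)s$. The result is clock-like, and $\varphi(t_y)\to0$ as $j\to\infty$. It suffices to bound $I(U;U')$ from below for all critical pairs, uniformly in $j$.

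Ignoring $y$, a critical pair consists of the two halves below a vertex $v$ that is $i$ levels above the leaves, for some $i\ge1$. Put
$$Z=2^{1-i}\tau^{-i}\sum_{x\in U}h(\xi_x),$$
and define $Z'$ from $U'$ in the same way. By (1), $E[Z\mid\xi_v]=h(\xi_v)$. At most a fraction $2^{1-m}$ of the ordered pairs in $U$ have their last common ancestor $m$ levels below $v$. Hence
$$EZ^2\le V:=\sum_{m\ge1}2^{1-m}\tau^{-2m}<\infty .$$

Let $\bar Z,\bar Z'$ be the truncations of $Z,Z'$ to $[-b,b]$, where $b=2V/\pi_0$. Since $|Z-\bar Z|\le Z^2/b$, the function $E[\bar Z\mid\xi_v]$ differs from $h(\xi_v)$ by at most $1/2$ everywhere. Its variance is therefore at least $1/4$. Given $\xi_v$, the variables $\bar Z$ and $\bar Z'$ are independent and identically distributed. So Pinsker's inequality gives
$$\tfrac14\le\operatorname{Cov}(\bar Z,\bar Z')\le b^2\sqrt{2I(U;U')}.$$
We can take $\alpha=1/(32b^4)$ and $j$ large. ∘

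*Proof of Theorem 1(b).* By Claim 2 and continuity, there are $\alpha>\beta$, a rooted shape, and a bounded non-empty open set of vertex heights for that shape, all giving $(\alpha,\beta)$-traps. Fix $K$ and $D$ satisfying (5), and let $t_0$ exceed all these heights by at least $D/2$.

Let $N$ be the number of lineages at time $t-t_0$, so that $N\to\infty$ in probability. Independently for each lineage, and with a fixed probability $u>0$, its descendants at time $t$ form one of these traps. The roots of distinct such traps are at least $D$ apart. By the law of large numbers there are $(u+o(1))N$ of them, while $n=(e^{\lambda t_0}+o(1))N$. By Claim 1 at most $K$ are recovered. Take $c=ue^{-\lambda t_0}/2$. □

### 3.2 Arbitrary topologies

The next result needs neither many taxa nor long paths, and it allows a richer model to be fitted.

**Theorem 2** *Let a binary topology $T$ have a split $A|B$ with $|A|,|B|\ge3$, and let $a_1,\dots,a_m$ be any ordering of $A$. For every $t_*>0$ there is a non-empty open set of edge lengths, all in $(0,t_*)$, for which every run on $p$ begins by forming the clusters*
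$$\{a_1,a_2\},\ \{a_1,a_2,a_3\},\ \dots,\ \{a_1,\dots,a_m\}.$$
*This remains true if the supremum in (2) is extended to any larger family of strictly positive distributions generated by $\kappa$-state Markov processes on $F$.*

We first analyze a degenerate choice of lengths. Give the pendant edges at $a_1,\dots,a_m$ lengths $0<t_1<\dots<t_m<t_*$. Give the edge $A|B$ a small length $\varepsilon>0$, and every other edge length zero. All taxa in $B$ then have the same state, which we call $\rho$. For a partition $\mathcal P$ of $A$, put
$$J(\mathcal P)=\sum_{S\in\mathcal P}H(S\mid\rho)-H(A\mid\rho).$$

**Claim 3** *For sufficiently small $\varepsilon$ the following holds. If at least two clusters of the current topology $F$ meet $B$, and the clusters induce the partition $\mathcal P$ on $A$, then*
$$\ell(F)\le-H(X)-J(\mathcal P).$$
*Equality holds if every taxon of $B$ is a cluster by itself.*

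Let $q$ be any of the allowed distributions on $F$, and define $C$ as in Section 2.3. By (3),
$$E\log q(\xi_X)\le-H(C)-\sum_SH(S\mid C)+H(C\mid X)=-H(X)+H(X\mid C)-\sum_SH(S\mid C).$$
Now $H(X\mid C)=H(\rho\mid C)+H(A\mid\rho,C)$. A cluster contained in $A$ has $H(S\mid C)\ge H(S\mid\rho,C)$. A cluster meeting $B$ has $H(S\mid C)=H(\rho\mid C)+H(S\cap A\mid\rho,C)$, and there are at least two of these. So the upper bound will follow from
$$H(\rho\mid C)+J_C\ge J(\mathcal P),\qquad\text{where }J_C=\sum_{S\in\mathcal P}H(S\mid\rho,C)-H(A\mid\rho,C). \tag{6}$$

For a non-negative measure $\nu$ on $\Omega^A$, let $\Psi(\nu)$ be its total mass times the relative entropy between its normalization and the product of that normalization's marginals on the blocks of $\mathcal P$. Put $\Psi(0)=0$. Define
$$\nu_r=\Pr(\rho=r,\ \xi_A=\cdot\,),\qquad \nu_{rc}=\Pr(\rho=r,\ C=c,\ \xi_A=\cdot\,).$$
Then $\Psi\ge0$, $J(\mathcal P)=\sum_r\Psi(\nu_r)$ and $J_C=\sum_{r,c}\Psi(\nu_{rc})$.

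As $\varepsilon\to0$, each $\nu_r$ tends to a strictly positive product measure $\nu_r^0$. At this point $\Psi$ is smooth and takes its minimum value zero, so its gradient vanishes. Choose $0<\eta<\pi_0$ so that, for all $r$ and $\mathcal P$, the function $\Psi$ is 1-Lipschitz for the $\ell_1$ norm on the ball of radius $2\eta$ about $\nu_r^0$. Then choose $\varepsilon$ so small that $\|\nu_r-\nu_r^0\|_1\le\eta$ and $J(\mathcal P)\le\eta$ for all $r$ and $\mathcal P$. These choices do not depend on $C$.

Let $e$ be the error probability of the best guess of $\rho$ from $C$. A distribution with largest probability $u$ has entropy at least $-\log u\ge1-u$, so $H(\rho\mid C)\ge e$. If $e\ge\eta$, then (6) is immediate.

Otherwise $e<\pi_0$, so every state is guessed for some value of $C$. Since $C$ has only $\kappa$ values, we may relabel them so that the guess is $C$ itself. Then $\sum_r\|\nu_r-\nu_{rr}\|_1=e<\eta$, and
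$$J_C\ge\sum_r\Psi(\nu_{rr})\ge J(\mathcal P)-e.$$
This proves (6).

For equality, attach the taxa of $B$ to the center by edges of length zero. Attach a singleton $a_i$ by an edge of length $\varepsilon+t_i$. Attach each larger cluster by an edge of length $\varepsilon$, with the true pendant lengths and all its other edges zero. The resulting distribution is $\pi(\rho)\prod_{S\in\mathcal P}p(\xi_S\mid\rho)$, whose log-likelihood is $-H(X)-J(\mathcal P)$. ∘

**Claim 4** *Suppose the clusters are $S=\{a_1,\dots,a_i\}$, with $1\le i<m$, and singletons. Then the unique pair of maximum gain is $S,\{a_{i+1}\}$.*

A join involving a taxon of $B$ leaves $\mathcal P$ unchanged. As $|B|\ge3$, it also leaves at least two clusters meeting $B$. By Claim 3 its gain is at most zero. By the same claim, joining $U,U'\subseteq A$ gains exactly $I(U;U'\mid\rho)$.

Fix a non-empty $U\subset A$ and $a_j\notin U$, and regard $I(U;a_j\mid\rho)$ as a function of $t_j$. It is non-increasing by data processing, analytic on $(0,\infty)$, and tends to zero. It is also positive. Indeed, for $a_l\in U$, the joint distribution of the states at $a_l$ and $a_j$ given $\rho=r$ is the invertible matrix
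$$P_{t_l}^{\mathsf T}\operatorname{diag}\big(P_\varepsilon(r,\cdot)\big)P_{t_j},$$
so these states are dependent. The function is therefore strictly decreasing. For $i<l<j$ it follows that
$$I(a_l;a_j\mid\rho)<I(a_1;a_j\mid\rho)\le I(S;a_j\mid\rho)<I(S;a_{i+1}\mid\rho).$$
This covers all competing pairs within $A$, and the winning gain is positive. ∘

By induction the theorem holds for the degenerate lengths. The proof of Lemma 1 applies equally to the larger families, so the conclusion holds for all sufficiently close positive lengths. □

**Corollary 1** *Star decomposition is inconsistent for every $n\ge6$. For every binary topology with $n\ge7$, there is a non-empty open set of edge lengths, as short as we please, on which every limiting tree contains at most three of the $n-3$ true non-trivial splits.*

*Proof.* In Theorem 2, choose $a_1$ and $a_2$ on different sides of the root of $T_A$. The first $m-2$ clusters are then not clades of $T$, so at most $|B|-1$ non-trivial splits are correct. For $n=6$, use a tree with a split into two triples. For $n\ge7$, root $T$ at a leaf and let $B$ be a minimal set of descendants with at least three taxa. Then $|B|\le4$ and $|A|\ge3$. □

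## 4 A consistent likelihood-based criterion

For a dissimilarity $\delta$ on $X$, the NJ criterion is
$$Q_\delta(x,y)=\delta(x,y)-\frac1{n-2}\sum_z\big(\delta(x,z)+\delta(y,z)\big).$$
It has a known expression as a sum over quartets (Gascuel, 1994; Mihaescu et al., 2009). For each pair $z,z'$ outside $\{x,y\}$, take the least squares length of the quartet tree $xy|zz'$ and subtract the mean length of the three quartet trees on these taxa. The sum of these differences is a positive multiple of $Q_\delta(x,y)$ plus a term independent of $x,y$.

We transfer this expression to characters. Length becomes negative log-likelihood, the baseline becomes the best of the three trees, and we keep the largest term of the sum. Using the observed patterns on four taxa, put
$$\Delta(xy|zz')=\max\{\ell(xy|zz'),\ \ell(xz|yz'),\ \ell(xz'|yz)\}-\ell(xy|zz').$$
For clusters $S,S'$ define
$$\Lambda(S,S')=\max\{\Delta(xy|zz'):\ x\in S,\ y\in S',\ z,z'\notin S\cup S',\ z\ne z'\}. \tag{7}$$
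The *$\Lambda$-method* proceeds as in Section 2.2, but joins a pair minimizing $\Lambda$. It requires $3\binom n4$ likelihood maximizations on four taxa, and no reduction formula.

Quartet likelihoods are also the input to quartet puzzling (Strimmer and von Haeseler, 1996). Scoring a pair by the evidence against it is the idea behind the additivity term of Weighbor and behind spectral NJ (Jaffe et al., 2021). The proof below uses the observation of Erdős et al. (1999) that every subtree has a leaf near its root.

**Theorem 3** *Let $T$ be binary, with all edges of length at most $g$ and all internal edges of length at least $f>0$. Put*
$$\eta=\frac{\pi_0^4}{256}\,(1-e^{-2\gamma f})^2\,(2n)^{-12\gamma g}.$$
*Given $k$ sites and the rate matrix $M$, the $\Lambda$-method returns $T$ with probability at least $1-n^4(k+1)^{\kappa^4}e^{-k\eta}$. In particular it is consistent, and for fixed $f,g,M$ a number of sites polynomial in $n$ suffices.*

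*Proof.* For a set of four taxa, let $\hat p$ and $p$ denote the observed and true pattern distributions. The method of types gives
$$\Pr\big(\mathrm{KL}(\hat p\|p)>\eta\big)\le(k+1)^{\kappa^4}e^{-k\eta}$$
(Cover and Thomas, 2006, Theorem 11.2.1). So with the stated probability $\mathrm{KL}(\hat p\|p)\le\eta$ for all quartets. Assume this event.

Suppose inductively that every cluster is a clade carrying its true tree. Contract the clusters to leaves. If $S,S'$ are neighbors in the contracted tree, then every quartet in (7) is true. No distribution has higher likelihood than $\hat p$, so each term is at most $\mathrm{KL}(\hat p\|p)$. Hence $\Lambda(S,S')\le\eta$.

If they are not neighbors, let $u\ne u'$ be the first and last internal vertices on the path from $S$ to $S'$ in the contracted tree. Then $d(u,u')\ge f$. Let $x$ be a taxon of $S$ closest to $u$, and let $z$ be a taxon closest to $u$ in the branch that leaves the path at $u$. Define $y\in S'$ and $z'$ in the same way at $u'$. A rooted binary tree with at most $n$ leaves has a leaf within $\log_2n$ edges of its root. So each of these four distances is at most $g\log_2(2n)$.

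For a distribution $q$ on these four taxa, write $c_{ab}=E_q[h(\xi_a)h(\xi_b)]$ and
$$\Phi(q)=c_{xz}c_{yz'}-c_{xz'}c_{yz}.$$
By (1), $\Phi$ vanishes on every distribution generated on $xy|zz'$, whereas
$$\Phi(p)=e^{-\gamma(d(x,z)+d(y,z'))}\big(1-e^{-2\gamma d(u,u')}\big)\ge(2n)^{-6\gamma g}(1-e^{-2\gamma f}).$$
Since $h^2\le1/\pi_0$, the function $\Phi$ is $4\pi_0^{-2}$-Lipschitz in $\ell_1$. Every $q$ generated on $xy|zz'$ therefore satisfies $\|p-q\|_1\ge4\sqrt\eta$.

Pinsker's inequality gives $\|\hat p-p\|_1\le\sqrt{2\eta}$, and then
$$\mathrm{KL}(\hat p\|q)\ge\tfrac12(4-\sqrt2)^2\eta>3\eta .$$
Comparing with $p$, which is generated on $xz|yz'$, we get $\Lambda(S,S')\ge\Delta(xy|zz')\ge2\eta$.

The method therefore joins neighbors, which preserves the induction hypothesis. When three clusters remain, the current topology is $T$. □

The method is not told $f$ or $g$, or which quartets are reliable. For comparison, the guarantee of Atteson (1999) for NJ is exponential in the diameter of the tree. Polynomial bounds are already known for other methods (Erdős et al., 1999), and we do not improve their exponents. Theorem 3 shows that a single likelihood-based selection rule is enough to obtain such a bound.

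## 5 Linear criteria without symmetry

We turn to weights. A *linear criterion* assigns to each pair $\{x,y\}$ a linear function $\delta\mapsto R_\delta(x,y)$. The coefficients are arbitrary, so they may encode cluster sizes, prior variances and covariances, or any other side information. The criterion is *consistent* if, for the path lengths $d$ of every binary tree with positive edge lengths, all pairs minimizing $R_d$ are neighbors.

Given real weights $(\mu_z)_{z\in X}$, define the *weighted status* of a vertex $v$ by
$$s(v)=\sum_{z\in X}\mu_z\,d(v,z).$$
Consider expressions of the form
$$\hat s_\delta(x,y)=\sum_{z\ne x,y}\frac{\mu_z}2\big(\delta(x,z)+\delta(y,z)-\delta(x,y)\big)+\frac{\mu_x+\mu_y}2\,\delta(x,y)+\sum_{z\ne x,y}c_z\big(\delta(x,z)-\delta(y,z)\big), \tag{8}$$
where the $c_z$ may depend on $x,y$ and satisfy $\sum_zc_z=(\mu_x-\mu_y)/2$. If $x,y$ are neighbors with parent $v$, then $\hat s_d(x,y)=s(v)$.

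With all $\mu_z=1$ and all $c_z=0$ we get $\hat s_\delta=-\frac{n-2}2Q_\delta$. This reading of NJ is due to Weller (2023), and our proof of part (b) below extends his argument.

**Theorem 4** *(a) Let $n\ge31$ and let $R$ be a consistent linear criterion. There are a set $Y$ of at most 27 taxa, real weights $\mu_z$, and a linear function $L$ such that, for all pairs in $X-Y$,*
$$R_\delta(x,y)=L(\delta)-\hat s_\delta(x,y),$$
*with $\hat s$ of the form (8).*

*(b) Let $n\ge4$ and let all $\mu_z$ be positive. For each pair $x,y$ choose any probability vector $(\nu_z)_{z\ne x,y}$, and put $c_z=\nu_z(\mu_x-\mu_y)/2$. Then $-\hat s$ is a consistent criterion.*

Some exceptional set is needed in (a). Fix an outgroup $o$ and score the pairs avoiding it by $\delta(x,y)-\delta(o,x)-\delta(o,y)$. This criterion stays consistent whatever non-negative scores we give to the pairs containing $o$.

For $W\subseteq X$, let $\delta_W$ equal 1 on pairs separated by $W$ and 0 on other pairs. Let $e_{uv}$ equal 1 on the pair $\{u,v\}$ and 0 elsewhere. Writing $\delta_u$ for $\delta_{\{u\}}$, we have
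$$\delta_W=\sum_{u\in W}\delta_u-2\sum_{\{u,v\}\subseteq W}e_{uv}. \tag{9}$$
The path length metric of a tree is the sum of the $\delta_W$ over its splits, weighted by the edge lengths.

Call a triple $E\subset X$ *tied* if its three pairs receive equal scores on each $\delta_u$ with $u\in X$, and on each $e_{uv}$ with $u,v\notin E$.

**Claim 5** *A consistent linear criterion does not have ten disjoint triples that are not tied.*

Suppose $E_1,\dots,E_{10}$ are such triples. Let $g_i$ be a difference between the scores of two pairs in $E_i$ that witnesses that $E_i$ is not tied. Call $i$ *easy* if $g_i(\delta_{E_i})\ne0$, or if $g_i(\delta_u)\ne0$ for some $u$.

If $i$ is not easy, apply (9) with $W=X-E_i$. The numbers $g_i(e_{uv})$ with $u,v\notin E_i$ sum to zero and are not all zero. So we can mark two distinct pairs $\{u,v\}$ outside $E_i$ on which they are non-zero.

The marked pairs of each $i$ meet at most four other triples. As $40<\binom{10}2$, there are two triples, say $E_1$ and $E_2$, neither of which meets a marked pair of the other. Put $N=X-E_1-E_2$.

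Each ordering of $N$ gives a tree whose internal vertices form a path. The three taxa of $E_1$ are attached at one end, those of $E_2$ at the other, and the taxa of $N$ one at a time in between. Its non-trivial splits are given by the sets $E_1\cup W$, where $W$ is an initial segment of the ordering.

We show that, for some ordering, each of $g_1,g_2$ is non-zero on some split of the tree. For an easy index this holds for every ordering. For an index $i$ that is not easy, put $b_i(W)=g_i(\delta_{E_1\cup W})$. If $\{u,v\}$ is marked for $i$ and $W\subseteq N-\{u,v\}$, then (9) gives
$$b_i(W\cup\{u,v\})-b_i(W\cup\{u\})-b_i(W\cup\{v\})+b_i(W)=-2g_i(e_{uv})\ne0.$$
So $b_i$ is non-zero on one of these four sets. This settles the matter if either index is easy.

If neither is easy, we need two sets, comparable by inclusion, with $b_1\ne0$ on one and $b_2\ne0$ on the other. Choose distinct marked pairs $B_1,B_2$ for the two indices. If they are disjoint, then $b_1\ne0$ on a subset of $B_1$, and $b_2\ne0$ on a superset of $B_1$.

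Otherwise $B_1=\{u,v\}$ and $B_2=\{u,v'\}$. There are subsets $W_1,\dots,W_4$ of $\{u,v,v'\}$ such that

- $b_1\ne0$ on $W_1$ and $W_2$, with $v'\notin W_1$ and $v'\in W_2$;
- $b_2\ne0$ on $W_3$ and $W_4$, with $v\notin W_3$ and $v\in W_4$.

Suppose neither $W_1$ nor $W_2$ is comparable with $W_3$ or $W_4$. From $W_1\not\subseteq W_4$ we get $u\in W_1-W_4$, and from $W_3\not\subseteq W_2$ we get $u\in W_3-W_2$. Then $W_1\not\subseteq W_3$ gives $v\in W_1$, and $W_4\not\subseteq W_1$ gives $v'\in W_4$. Hence $W_2\subseteq\{v,v'\}=W_4$, a contradiction. The required ordering exists.

On the resulting tree, generic positive edge lengths give $g_1(d)\ne0$ and $g_2(d)\ne0$. So each of $E_1,E_2$ contains a pair that does not minimize $R_d$. Resolve the two end vertices by new edges that make these pairs neighbors. If the new edges are short enough, neither pair is a minimizer. But they are the only neighbors in the resolved binary tree, contradicting consistency. ∘

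*Proof of Theorem 4.* (a) Let $Y$ be the union of a maximal family of disjoint triples that are not tied. By Claim 5, $|Y|\le27$. Every triple in $Z=X-Y$ is tied, and $|Z|\ge4$.

Any two pairs in a set are linked by a chain of overlapping pairs in that set. Hence all pairs in $Z$ have the same score on $\delta_u$, and all pairs in $Z-\{u,v\}$ have the same score on $e_{uv}$. Define $L(e_{uv})$ to be the latter score and extend linearly. Define $\mu_u$ to be the common value of $L(\delta_u)-R_{\delta_u}(x,y)$ over pairs in $Z$.

For $x,y\in Z$, the function $L(\delta)-R_\delta(x,y)$ vanishes on every $e_{uv}$ with $u,v\notin\{x,y\}$. So it has the form
$$a\,\delta(x,y)+\sum_{z\ne x,y}\big(a_z\delta(x,z)+a'_z\delta(y,z)\big).$$
Evaluating it on $\delta_z$, $\delta_x$ and $\delta_y$ gives
$$a_z+a'_z=\mu_z,\qquad a+\sum_za_z=\mu_x,\qquad a+\sum_za'_z=\mu_y.$$
This is (8) with $c_z=(a_z-a'_z)/2$.

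(b) For $z\ne x,y$, let $m_z$ be the vertex at which the path from $z$ meets the path from $x$ to $y$. Substituting $d$ into (8) gives
$$\hat s_d(x,y)=\sum_{z}\mu_zd(z,m_z)+\sum_z\nu_z\big(\mu_xd(x,m_z)+\mu_yd(y,m_z)\big)=\sum_z\nu_z\,s(m_z)-\sum_{z,z'}\nu_z\mu_{z'}\,d(m_z,m_{z'}),$$
with all sums over $X-\{x,y\}$. If $x,y$ are not neighbors, the last sum is positive. Then $\hat s_d(x,y)$ is strictly less than the maximum of $s$ over the internal vertices.

The function $s$ is convex along paths, and every internal vertex lies on a path between the parents of two pairs of neighbors. So this maximum is attained at such a parent, where it equals $\hat s_d$ of the corresponding pair. □

If $R$ is symmetric in the taxa, one tied triple makes all triples tied. Then $Y$ is empty, the weights are equal and the $c_z$ vanish, so $R$ is $L$ plus a multiple of $Q$. For $n\ge31$ this recovers the form found by Bryant.

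## 6 Discussion

Star decomposition and NJ search the same incorrect intermediate trees, but only NJ is consistent. Theorem 4 and Lemma 2 show where they differ. A consistent linear criterion scores a pair of neighbors by the position of their parent. If we lengthen the pendant edge at $y$, the scores of all non-exceptional pairs move together. The likelihood gained by joining $y$, in contrast, tends to zero, while competing joins keep their value. The neighbor of $y$ is then taken by another cluster first. The criterion $\Lambda$ escapes this because it counts only evidence against a join.

Theorem 4 also limits what a linear analogue of BioNJ could do in the selection step. Outside the exceptional set, information about pairwise variances can influence the taxon weights and the coefficients $c_z$. It cannot change the kind of quantity being estimated.

Several questions remain. On four taxa star decomposition is maximum likelihood, and from six taxa on it is inconsistent. We have not settled the case of five. Theorem 1 assumes that the true rate matrix is used, that sites evolve at equal rates, and that no clock is imposed when fitting. Its constants are only lower bounds, and the one for clock-like trees is very small. Finally, Theorem 4 gives the necessary form of a consistent linear criterion and a large consistent family of that form. It does not say exactly which other weights and coefficients are consistent, and the bound of 27 exceptional taxa is unlikely to be sharp.
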